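# A Sharp Local Entropy Lower Bound for Arbitrary Classes in Bounded Regression

Claude

*Autonomous unpublished manuscript*

Key words: *local entropy*, *learning theory*, *accuracy confidence function*, *sample complexity*, *ellipsoid*.

## 1. NOTATION

We write $F(\eta)\asymp G(\eta)$ when $F/G$ stays between two positive constants for all small $\eta>0$. The symbols $\log$ and $\ln$ stand for the binary and natural logarithms, and $\eta_j=2^{-j}$. The norm $\|\cdot\|$ and the closed balls $B(f,R)$ refer to the $L_2$-space of the marginal measure at hand. For probability measures $P,Q$, we write $K(P,Q)$ for the Kullback–Leibler divergence and $A(P,Q)=\int\sqrt{dP\,dQ}$ for the affinity.

## 2. SETTING OF THE PROBLEM

Let $Y=[-1,1]$, and let $X$ be a standard Borel space. Such a space is isomorphic to a Borel subset of $\mathbb R$, so this is no more general than taking $X=\mathbb R^d$. A *class* is a set $\Theta$ of Borel functions $X\to Y$, together with a probability measure $\mu$ on $X$, such that $\Theta$ is compact in $L_2(\mu)$. Functions that agree almost everywhere are identified.

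Let $\mathscr M(\Theta)$ consist of all probability measures $\rho$ on $X\times Y$ with marginal $\mu$ whose regression function $f_\rho(x)=\mathsf E(y\mid x)$ lies in $\Theta$. An estimator may depend on $\Theta$ and $\mu$. It turns a sample $\boldsymbol z=((x_i,y_i))_{i=1}^m$ with law $\rho^m$ into a Borel function $f_{\boldsymbol z}\colon X\to Y$. As in [1], [2], we use outer probability and put

$$\mathrm{AC}_m(\Theta,\eta)=\inf_{f_{\boldsymbol z}}\ \sup_{\rho\in\mathscr M(\Theta)}\rho^m\{\|f_{\boldsymbol z}-f_\rho\|\ge\eta\}.$$

The *sample complexity* $m(\Theta,\eta)$ is the least $m\ge1$ with $\mathrm{AC}_m(\Theta,\eta)\le1/10$.

Malykhin [2] showed, roughly speaking, that $m(\Theta,\eta)=O(H(\eta)/\eta^2)$ for every class, where $H$ is the local entropy. The matching lower bound of [1] covers only functions bounded by $1/4$. We determine how far the upper bound can be improved for the remaining classes.

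- No class has sample complexity of smaller order than $H(\eta)/\eta$ (Theorem 1).
- Every class with regular $H$ can be distorted, by a factor arbitrarily close to 1, so that its complexity becomes $H(\eta)/\eta^\alpha$ for any given $\alpha\in(1,2)$. The order $H(\eta)/\eta$ can be reached in this way at any one prescribed accuracy (Theorem 2 and Corollary 1).
- For a finite-dimensional ball, the order $1/\eta$ cannot be reached at all accuracies at once. A summability condition describes exactly what can be reached (Theorem 3 and Corollary 2).
- An ellipsoid whose semi-axes satisfy $\sum a_k^2\le1/2$ has an isometric copy of complexity $O(\eta^{-2})$ if and only if $\sum a_k^{2/3}<\infty$ (Theorem 4).

## 3. SOME DEFINITIONS

For $c>1$, the *local packing number* of [1] is

$$\overline P_\varepsilon(c,\Theta)=\max\{N:\ \exists f_1,\dots,f_N\in\Theta,\ \ \varepsilon\le\|f_i-f_l\|\le c\varepsilon\ \text{ for }i\ne l\}.\tag{1}$$

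Its logarithm is the *local entropy*. Following [2], we abbreviate $\overline P(\varepsilon)=\overline P_\varepsilon(20,\Theta)$.

A class $\Theta'$, possibly on another probability space, is a *$\delta$-copy* of $\Theta$ if there is a bijection $f\mapsto f'$ from $\Theta$ onto $\Theta'$ with

$$(1-\delta)\|f-g\|\le\|f'-g'\|\le\|f-g\|.$$

For $\delta=0$ we speak of an *isometric copy*. We use this term for subsets of $\ell_2$ as well.

For $f\colon X\to Y$, let $\rho_f$ be the measure with marginal $\mu$ under which $y=\pm1$ with conditional probabilities $(1\pm f(x))/2$. Bounding the divergence by the $\chi^2$-distance gives, with $0/0=0$,

$$K(\rho_f,\rho_g)\le\int\frac{(f-g)^2}{1-g^2}\,d\mu.\tag{2}$$

## 4. PRELIMINARY FACTS

The two results mentioned in Sec. 2 read as follows.

**Theorem** [1, Theorem 3.1]. *If $N$ functions satisfy the inequalities in (1) with $\varepsilon=2\eta$ and are bounded in modulus by $1/4$, then*

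$$\mathrm{AC}_m(\Theta,\eta)\ge\min\bigl(1/2,\ (N-1)^{1/2}e^{-8c^2m\eta^2-3/e}\bigr).$$

**Theorem** [2]. *If $\varphi$ is a nonincreasing majorant of $\overline P$, then some estimator satisfies, for all $\rho\in\mathscr M(\Theta)$ and $\eta>0$,*

$$\rho^m\{\|f_{\boldsymbol z}-f_\rho\|>\eta\}\le c_1\varphi(\eta/16)\exp(-c_2m\eta^2).\tag{3}$$

Other matching lower bounds in terms of $L_2$-entropy also keep the noise from degenerating. Yang and Barron [3] and, for star-shaped classes, Prasadan and Neykov [4] use Gaussian noise of fixed variance. For binary responses, Yang [5] considers convex classes with a member bounded away from the extreme values. Further upper bounds of type (3) are given in [6].

It is classical that the variance of a bounded response vanishes as its mean approaches an endpoint. In density estimation, it is also known that the $L_2$-geometry alone does not control the $L_2$-risk [7]. We know of no earlier determination of the range of complexities compatible with a given local entropy in the present model.

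Each of our lower bounds on $\mathrm{AC}_m$ involves finitely many measures $\rho_i$, so the estimator may be assumed measurable. Indeed, inside the set where it succeeds for $\rho_i$, choose a Borel set of the largest possible $\rho_i^m$-measure. On each atom of the algebra generated by these sets, replace the estimator by one of the values it takes there.

We use the standard inequalities of Le Cam, Fano and Pinsker [8, Chap. 2]. The first two combine as follows.

**Lemma.** *Let $f_1,\dots,f_N\in\Theta$, $N\ge2$, have pairwise distances at least $2\eta$, and let $\bar f$ be their average. Put $I=N^{-1}\sum_iK(\rho_{f_i},\rho_{\bar f})$ and $A=A(\rho_{f_1},\rho_{f_2})$. Then*

$$\mathrm{AC}_m(\Theta,\eta)\ge\tfrac14A^{2m},\qquad \mathrm{AC}_m(\Theta,\eta)\ge\tfrac18\min\bigl(1,\ N^{1/2}e^{-2mI}A^{2m}\bigr).$$

**Proof.** The first inequality is Le Cam's two-point bound. It implies the second when $N^{1/2}e^{-2mI}\le2$. Otherwise $\ln N>2\ln2+4mI$, and Fano's inequality gives $\mathrm{AC}_m\ge1-(mI+\ln2)/\ln N>1/2$. $\square$

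## 5. MAIN RESULTS

We first remove the restriction $|f_i|\le1/4$ from the lower bound. The exponent $m\eta^2$ then becomes $m\eta$.

**Theorem 1.** *Let $\Theta$ be any class, $c>1$, $0<\eta\le1/(2c)$, and $N=\overline P_{2\eta}(c,\Theta)\ge2$. Then*

$$\mathrm{AC}_m(\Theta,\eta)\ge\tfrac18\min\bigl(1,\ N^{1/2}e^{-6cm\eta}\bigr),\qquad m(\Theta,\eta)\ge\frac{\ln N}{12c\eta}.$$

**Proof.** Let $\xi\ge0$ be a random variable with mean $a>0$ and variance $\sigma^2$. Jensen's inequality for the probability density $\xi/a$, together with $\ln(1+u^2)\le u$ for $u\ge0$, gives

$$\mathsf E\,\xi\ln(\xi/a)\le a\ln(1+\sigma^2/a^2)\le\sigma.$$

Take $f_1,\dots,f_N$ from (1), and let $i$ be uniformly distributed on $\{1,\dots,N\}$. For each $x$, apply this inequality to the two variables $(1\pm f_i(x))/2$. They have the same variance $\sigma(x)^2$, and a variable with mean zero contributes nothing. Hence

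$$I\le2\int\sigma\,d\mu\le2\Bigl(\frac1{8N^2}\sum_{i,l}\|f_i-f_l\|^2\Bigr)^{1/2}\le\sqrt2\,c\eta.$$

Also $A\ge1-\frac12\int|f_1-f_2|\,d\mu\ge1-c\eta\ge4^{-c\eta}$. Since $2\sqrt2+2\ln4<6$, the lemma gives the first assertion. The second follows because $1/10<1/8$. $\square$

The next theorem shows that every exponent strictly between those of Theorem 1 and (3) occurs, whatever the geometry of the class.

**Theorem 2.** *Let $\Theta$ be any class, $\varphi$ a nonincreasing majorant of $\overline P$, and $0<\delta\le1/2$.*

(a) *For every $\alpha\in(1,2)$ there is a $\delta$-copy $\Theta'$ such that, for all $m$ and $0<\eta\le2$,*

$$\mathrm{AC}_m(\Theta',\eta)\le8\varphi(\eta/16)\exp(-c_3m\eta^\alpha)$$

*and, whenever $\overline P(4\eta)\ge2$,*

$$\mathrm{AC}_m(\Theta',\eta)\ge\tfrac18\min\bigl(1,\ \overline P(4\eta)^{1/2}\exp(-c_4m\eta^\alpha)\bigr).$$

*The positive constants $c_3,c_4$ depend only on $\alpha$ and $\delta$.*

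(b) *For any positive numbers $b_j$ with $\sum_{j\ge0}b_j\le1$ there is a $\delta$-copy $\Theta'$ such that, with an absolute constant $C$,*

$$m(\Theta',\eta_j)\le\frac{C\log(2\varphi(\eta_j/8))}{\delta\,b_j\,\eta_j},\qquad j=0,1,\dots$$

For each scale $\eta_j$ we add a region on which $f'$ lies at a distance of order $\eta_j$ from $-1$ and oscillates as $f$ varies. The oscillations are the random Fourier features of the Gaussian kernel [9]. The estimator is the multistage scheme of [2], with a different statistic at each stage.

**Proof.** *Step 1: the copy.* Fix positive weights satisfying

$$\sum_{j\ge0}w_j=1,\qquad w_{j+1}\le\tfrac32w_j.\tag{4}$$

Let $(\Omega,\nu)$ be a standard probability space carrying independent standard normal variables $\gamma_k$ and an independent variable $t$ uniform on $[0,2\pi]$. Choose an orthonormal basis $(v_k)$ of $L_2(\mu)$. Put $\gamma(f)=\sum_k\gamma_k\langle f,v_k\rangle$, with the value $0$ where the series diverges, and define

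$$u_j^f=\cos\bigl(\gamma(f)/\eta_j+t\bigr).$$

Write $d=\|f-g\|$. Since $\gamma(f)-\gamma(g)$ is centered normal with variance $d^2$,

$$\int u_j^f\,d\nu=0,\qquad\int u_j^fu_j^g\,d\nu=\tfrac12k_j(f,g),\quad\text{where } k_j(f,g)=\exp\Bigl(-\frac{d^2}{2\eta_j^2}\Bigr).\tag{5}$$

Put $\beta=\delta/2$. Let $X'$ be the disjoint union of $X$ and copies $W_0,W_1,\dots$ of $\Omega$. Let $\mu'$ equal $(1-\beta)\mu$ on $X$ and $\beta w_j\nu$ on $W_j$. For $f\in\Theta$, set

$$f'=(1-\beta)f\ \text{ on }X,\qquad f'=-1+\eta_j\bigl(1+\tfrac12u_j^f\bigr)\ \text{ on }W_j.$$

These functions take values in $Y$. By (5),

$$\int_{W_j}(f'-g')^2\,d\mu'=\tfrac14\beta w_j\eta_j^2\bigl(1-k_j(f,g)\bigr)\le\tfrac14\beta w_j\min(\eta_j^2,d^2).\tag{6}$$

Therefore $(1-\beta)^3d^2\le\|f'-g'\|^2\le d^2$, and $\Theta'=\{f':f\in\Theta\}$ is a $\delta$-copy.

*Step 2: one scale.* Let $\rho\in\mathscr M(\Theta')$ have regression function $f'$. For $g\in\Theta$, put

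$$T_j(g)=\sum_{i:\,x_i\in W_j}(1+y_i)\,u_j^g(x_i),\qquad n_j=\tfrac14m\beta w_j\eta_j.$$

By (5), $\mathsf ET_j(g)=n_jk_j(f,g)$. The variable $T_j(g)$ is a sum of $m$ independent terms bounded in modulus by 2. Its variance is at most $12n_j$, because $(1+y)^2\le2(1+y)$ and $1+f'\le3\eta_j/2$ on $W_j$. Bernstein's inequality yields

$$\rho^m\{|T_j(g)-n_jk_j(f,g)|\ge n_j/8\}\le2\exp\Bigl(-\frac{n_j^2/64}{24n_j+n_j/3}\Bigr)\le2e^{-n_j/1600}.\tag{7}$$

*Step 3: the estimator.* Let $\mathscr N_j$ be a maximal $(\eta_j/2)$-separated subset of $\Theta$. Start from any $g_{-1}\in\Theta$. For $j=0,\dots,m$, let $g_j$ maximize $T_j$ over the nonempty set $\mathscr N_j\cap B(g_{j-1},3\eta_j)$. The output is $f_{\boldsymbol z}=g_m'$.

The set $D_j=\mathscr N_j\cap B(f,5\eta_j)$ does not depend on the sample and has at most $\overline P(\eta_j/2)$ elements. Fix $s\le m$, and suppose that none of the events in (7) occurs for $j\le s$ and $g\in D_j$. We claim that $\|g_j-f\|\le\eta_j$ for $-1\le j\le s$.

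For $j=-1$ this holds because $\operatorname{diam}\Theta\le2$. Suppose it holds for $j-1$. Then all candidates at stage $j$ lie in $D_j$, and one of them is within $\eta_j/2$ of $f$. That candidate has $k_j\ge e^{-1/8}$, while any candidate farther than $\eta_j$ from $f$ has $k_j\le e^{-1/2}$. As $e^{-1/8}-e^{-1/2}>1/4$, a far candidate cannot be chosen. This proves the claim.

The later stages move the estimate by less than $3\eta_s$ in total. Hence $\|f_{\boldsymbol z}-f'\|\le\|g_m-f\|<4\eta_s$.

Put $\lambda=n_s/1600$. By (4), $n_{s-i}\ge(4/3)^in_s\ge(1+i/3)n_s$. For $\lambda\ge1$, the excluded events therefore have total probability at most $2\varphi(\eta_s/2)e^{-\lambda}\sum_{i\ge0}e^{-i/3}$. Thus

$$\rho^m\{\|f_{\boldsymbol z}-f'\|\ge4\eta_s\}\le8\varphi(\eta_s/2)\exp\Bigl(-\frac{\delta w_s\eta_sm}{12800}\Bigr).\tag{8}$$

For $\lambda<1$, which includes the case $s>m$, the right-hand side exceeds 1. So (8) holds for every $s\ge0$.

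*Step 4: proof of* (a). Take $w_j=(1-2^{1-\alpha})\eta_j^{\alpha-1}$. The upper bound follows from (8) with $\eta/8<\eta_s\le\eta/4$.

For the lower bound, note that $1-g'^2\ge\beta$ on $X$ and $1-g'^2\ge\eta_j/4$ on $W_j$. Since $d\le2$, inequalities (2) and (6) give

$$K(\rho_{f'},\rho_{g'})\le\frac{d^2}\beta+\sum_{\eta_j\le d}\eta_j^\alpha+d^2\sum_{\eta_j>d}\eta_j^{\alpha-2}\le C(\alpha,\delta)\,d^\alpha.$$

Take $\overline P(4\eta)$ functions in $\Theta$ with mutual distances in $[4\eta,80\eta]$. Their images are $2\eta$-separated, and the corresponding pairwise divergences are at most $\kappa=C(\alpha,\delta)(80\eta)^\alpha$. Convexity gives $I\le\kappa$, and Jensen's inequality gives $A^2\ge e^{-\kappa}$. Now apply the lemma.

*Step 5: proof of* (b). Put

$$\tilde w_s=\sum_{j\ge\max(s-2,\,0)}(2/3)^{j+2-s}\,b_j.$$

Then $\tilde w_{s+1}\le\frac32\tilde w_s$, $\sum_s\tilde w_s\le3$, and $\tilde w_{j+2}\ge b_j$. After normalization we obtain weights satisfying (4) with $w_{j+2}\ge b_j/3$. Use (8) with $s=j+2$. $\square$

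**Corollary 1.** *Suppose that $\log\overline P(\eta)\asymp H(\eta)$, where $H\ge1$ is nonincreasing and $H(\eta/2)\asymp H(\eta)$. Fix $\delta\in(0,1/2]$. Then*

$$\inf\{m(\Theta',\eta):\ \Theta'\text{ is a }\delta\text{-copy of }\Theta\}\asymp H(\eta)/\eta.$$

*Moreover, for each $\alpha\in(1,2)$, a single $\delta$-copy satisfies $m(\Theta',\eta)\asymp H(\eta)/\eta^\alpha$.*

**Proof.** Every $\delta$-copy satisfies $\overline P_{2\eta}(40,\Theta')\ge\overline P(4\eta)$, so Theorem 1 bounds the infimum from below. The majorant $\varphi(\eta)=\sup_{\varepsilon\ge\eta}\overline P(\varepsilon)$ has $\log\varphi=O(H)$. For the upper bound, use Theorem 2(b) with $b_j=1/2$ at the index for which $\eta/2<\eta_j\le\eta$. The last assertion follows from Theorem 2(a). $\square$

The summability of $(b_j)$ in Theorem 2 cannot be dispensed with.

**Theorem 3.** *Suppose that a class $\Theta$ contains functions $f_t$, $0\le t\le1$, with $L^{-1}|s-t|\le\|f_s-f_t\|\le L|s-t|$ for some $L$. Then*

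$$\sum_{j\ge0}\frac{2^j}{m(\Theta,2^{-j})}<\infty.$$

The proof uses a maximal function estimate of the kind known for fractional powers of Sobolev functions; compare [10].

**Proof.** A Lipschitz curve in a Hilbert space is the integral of its derivative. Hence there is $q\in L_2([0,1]\times X)$ such that $(1+f_t)/2$ is represented by

$$p(t,x)=\frac{1+f_0(x)}2+\int_0^tq(\tau,x)\,d\tau.$$

For almost every $x$, the function $p(\cdot,x)$ is continuous and lies in $[0,1]$ at rational points, hence everywhere. Fix such an $x$ and omit it from the notation. Let $q^*(s)$ be the supremum of the averages of $|q|$ over the subintervals of $[0,1]$ containing $s$. If $p(s)>p(t)$, then

$$\frac{(\sqrt{p(s)}-\sqrt{p(t)})^2}{(s-t)^2}\le\min\Bigl(\frac{p(s)}{(s-t)^2},\ \frac{q^*(s)^2}{p(s)}\Bigr).$$

The integral of the right-hand side over $t\in\mathbb R$ equals $4q^*(s)$. By symmetry and the Hardy–Littlewood maximal theorem,

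$$\int_0^1\!\!\int_0^1\frac{(\sqrt{p(s)}-\sqrt{p(t)})^2}{(s-t)^2}\,ds\,dt\le8\int_0^1q^*(s)\,ds\le C\Bigl(\int_0^1q(s)^2\,ds\Bigr)^{1/2}.$$

The same holds for $1-p$. Add the two inequalities and integrate over $x$. For $h(s,t)=1-A(\rho_{f_s},\rho_{f_t})$, this gives

$$\int_0^1\!\!\int_0^1\frac{h(s,t)}{(s-t)^2}\,ds\,dt<\infty.\tag{9}$$

Let $m_j=m(\Theta,\eta_j)$. If $|s-t|\ge2L\eta_j$, the lemma gives

$$\tfrac1{10}\ge\tfrac14\bigl(1-h(s,t)\bigr)^{2m_j}\ge\tfrac14\bigl(1-2m_jh(s,t)\bigr),$$

so $h(s,t)\ge1/(4m_j)$. For large $j$, the region $2L\eta_j\le|s-t|<4L\eta_j$ has area at least $2L\eta_j$. It therefore contributes at least $2^j/(32Lm_j)$ to (9). These regions are disjoint, and the theorem follows. $\square$

**Corollary 2.** *Let the class $\Theta$ be isometric to a Euclidean ball of positive radius and finite positive dimension. Let $0<\delta\le1/2$ and $m_j>0$. A $\delta$-copy with $m(\Theta',2^{-j})=O(m_j)$ exists if and only if $\sum_j2^j/m_j<\infty$.*

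**Proof.** Necessity is Theorem 3. For sufficiency, apply Theorem 2(b) with constant $\varphi$ and with $b_j$ proportional to $2^j/m_j$. $\square$

We turn to copies without distortion. For a finite or infinite sequence of positive numbers $a_k$, put

$$E=\Bigl\{\theta:\ \sum_k\theta_k^2/a_k^2\le1\Bigr\},\qquad S(\eta)=\Bigl(\sum_{k:\,a_k>\eta}a_k^{2/3}\Bigr)^{3/2}.$$

**Theorem 4.** *Suppose that $\sum a_k^2\le1/2$. For every $\eta>0$,*

$$\frac{S(6\eta)}{128\,\eta^2}\le\inf\{m(\Theta,\eta):\ \Theta\text{ is an isometric copy of }E\}\le1+\frac{80\,S(\eta/2)}{\eta^2}.$$

*A single isometric copy with $m(\Theta,\eta)=O(\eta^{-2})$ exists if and only if $\sum a_k^{2/3}<\infty$.*

The lower bound applies Assouad's method to a rectangle inscribed in $E$; compare [11]. The step that makes it uniform over all copies is inequality (10).

**Proof.** *Lower bound.* Let $\theta\mapsto f_\theta$ be an isometry of $E$ onto a class $\Theta$. By polarization, $\theta\mapsto f_\theta-f_0$ preserves inner products. Hence $f_\theta=f_0+\sum\theta_ke_k$ for an orthonormal system $(e_k)$. Applying $|f_{\pm\theta}|\le1$ to a countable dense set of finitely supported $\theta\in E$, we obtain

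$$G:=\Bigl(\sum_ka_k^2e_k^2\Bigr)^{1/2}\le1-|f_0|\quad\text{almost everywhere}.$$

All $e_k$ vanish where $G=0$. Integrating over $\{G>0\}$, put

$$J_k=\int\frac{e_k^2}G\,d\mu,\qquad w_k=\int\frac{a_k^2e_k^2}{G^2}\,d\mu.$$

Since $\|e_k\|=1$, the Cauchy–Schwarz inequality gives

$$a_kJ_k=\int e_k\cdot\frac{a_ke_k}G\,d\mu\le\sqrt{w_k},\qquad\text{while}\quad\sum_kw_k\le1.\tag{10}$$

Let $\Lambda=\{k:a_k>6\eta\}$. By Hölder's inequality,

$$\sum_\Lambda a_k^{2/3}\le\Bigl(\sum_\Lambda\frac{a_k}{\sqrt{w_k}}\Bigr)^{2/3}\Bigl(\sum_\Lambda w_k\Bigr)^{1/3}.$$

Together with (10), this shows that $\sum_\Lambda1/J_k\ge S(6\eta)$.

Suppose that $1\le m\le S(6\eta)/(128\eta^2)$. Then we can choose $\tau_k>0$, $k\in\Lambda$, with

$$\tau_k^2\le\frac1{16mJ_k},\qquad\sum_\Lambda\tau_k^2=8\eta^2.$$

Let $\theta_k=\pm\tau_k$ on $\Lambda$, with independent uniform signs, and let $\theta_k=0$ elsewhere. Then $\sum\theta_k^2/a_k^2\le1/4$. Hence $\theta\in E$ and $|f_\theta-f_0|\le G/2$, which implies $1-f_\theta^2\ge G/2$.

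By (2), changing the $k$th sign produces a divergence of at most $8\tau_k^2J_k\le1/(2m)$. By Pinsker's inequality, the two laws of the sample are at total variation distance at most $1/2$. Consequently, every rule for guessing the $k$th sign errs with probability at least $1/4$.

Guess it by the sign of $\langle f_{\boldsymbol z}-f_0,e_k\rangle$, and let $Z$ be the sum of $\tau_k^2$ over the wrong guesses. Then

$$\|f_{\boldsymbol z}-f_\theta\|^2\ge Z,\qquad Z\le8\eta^2,\qquad\mathsf EZ\ge2\eta^2.$$

It follows that $Z\ge\eta^2$ with probability at least $1/7$. Thus $\mathrm{AC}_m(\Theta,\eta)>1/10$.

*Upper bound.* Now let $\Lambda=\{k:a_k>\eta/2\}$ and $S=S(\eta/2)$. Take $X$ to be the index set, and give the point $k$ the mass

$$w_k=a_k^2+\tfrac12(a_k/S)^{2/3}\quad(k\in\Lambda),\qquad w_k=a_k^2\quad(k\notin\Lambda).$$

These masses sum to at most 1. Place any remaining mass at an extra point where all functions vanish. The functions

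$$f_\theta(k)=-1+\frac{a_k+\theta_k}{\sqrt{w_k}}$$

take values in $Y$ and form an isometric copy of $E$. Put $\hat\theta_k=0$ for $k\notin\Lambda$, and

$$\hat\theta_k=\frac1{m\sqrt{w_k}}\sum_{i:\,x_i=k}(1+y_i)-a_k\qquad(k\in\Lambda).$$

For $k\in\Lambda$ this estimate is unbiased. Since $(1+y)^2\le2(1+y)$, its variance is at most $4a_k/(m\sqrt{w_k})$. These variances sum to at most $4\sqrt2\,S/m$, while $\sum_{k\notin\Lambda}\theta_k^2\le\eta^2/4$.

By Markov's inequality, $\|\hat\theta-\theta\|\ge\eta$ has probability at most $8S/(m\eta^2)$. Output $f_{\hat\theta}$ truncated to $Y$; truncation does not increase the error. This proves the upper bound.

If $S(0)<\infty$, the same construction with all indices in $\Lambda$ and $S=S(0)$ serves every $\eta$. If $S(0)=\infty$, the lower bound shows that $\eta^2m(\Theta,\eta)\to\infty$ for every isometric copy. $\square$

## 6. EXAMPLES

Our first example attains the order in Theorem 1 at all accuracies simultaneously. Fix $r>0$, and let $\psi_k$ be the Rademacher functions on $[0,1]$ with Lebesgue measure. Let $\Theta$ consist of the constant $-1$ and the functions

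$$f_{j,k}=-1+4^{-j}\bigl(1+\tfrac12\psi_k\bigr),\qquad j\ge0,\quad1\le k\le N_j=\bigl\lceil2^{4^{j/r}}\bigr\rceil.$$

The functions of level $j$ have mutual distances $4^{-j}/\sqrt2$ and lie within $2\cdot4^{-j}$ of $-1$. Hence $\log\overline P(\eta)\asymp\eta^{-1/r}$.

Let $U$ be the sample mean of $1+y_i$. If $U=0$, output $-1$. Otherwise choose the level $l$ with $4^{-l}/2<U\le2\cdot4^{-l}$, and then the index $k\le N_l$ maximizing $\sum_i(1+y_i)\psi_k(x_i)$.

Suppose that the true level $j$ satisfies $4^{-j}\ge\eta/100$. The variable $1+y$ has mean $4^{-j}$. The variable $(1+y)\psi_k(x)$ has mean $4^{-j}/2$ for the true index and mean $0$ for the others. All these variables have variance at most $2\cdot4^{-j}$. By Bernstein's inequality, both indices are found except with probability $2(N_j+1)\exp(-c_5m4^{-j})$, where $c_5>0$ is absolute.

In the remaining cases, Markov's inequality gives $U<\eta/10$ with probability at least $9/10$, and then the error is less than $\eta$. Together with Theorem 1, this yields

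$$m(\Theta,\eta)\asymp\eta^{-1-1/r}.$$

Thus the optimal error is of order $m^{-r/(r+1)}$, whereas (3) gives $m^{-r/(2r+1)}$.

Our remaining examples are ellipsoids. They include the finite-dimensional ball and, up to scaling, the real-valued functions in the analytic class $A_h$; these are the two examples of [2]. The latter class has exponentially decreasing semi-axes. With $n(\eta)=\#\{k:a_k>\eta\}$, comparison of volumes gives

$$10^{\,n(10\eta)}\le\overline P(\eta)\le81^{\,n(\eta/4)}.$$

For the left inequality, pack an inscribed ball of radius $10\eta$. For the right one, discard the coordinates with $a_k\le\eta/4$, which changes distances by at most $\eta/2$.

Scale the ellipsoid so that $\sum a_k^2\le1/32$. Its realization in the trigonometric system is then bounded by $1/4$, so [1] and [2] determine the order of its sample complexity. Theorem 4 and Corollary 1 give the last two columns below, in which $\delta\in(0,1/2]$ is fixed.

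| Ellipsoid | Trigonometric realization | Best isometric copy | Best $\delta$-copy |
|---|---|---|---|
| finite-dimensional ball | $\eta^{-2}$ | $\eta^{-2}$ | $\eta^{-1}$ |
| analytic class | $\eta^{-2}\log(1/\eta)$ | $\eta^{-2}$ | $\eta^{-1}\log(1/\eta)$ |
| $a_k\asymp k^{-r}$, $r>3/2$ | $\eta^{-2-1/r}$ | $\eta^{-2}$ | $\eta^{-1-1/r}$ |
| $a_k\asymp k^{-3/2}$ | $\eta^{-8/3}$ | $\eta^{-2}\log^{3/2}(1/\eta)$ | $\eta^{-5/3}$ |
| $a_k\asymp k^{-r}$, $1/2<r<3/2$ | $\eta^{-2-1/r}$ | $\eta^{-1-3/(2r)}$ | $\eta^{-1-1/r}$ |

In the last two columns the best copy may depend on $\eta$. In the first three rows, one isometric copy serves all $\eta$. In every row, Theorem 2(b) gives one $\delta$-copy that comes within a factor $O(\log^{1+\varepsilon}(1/\eta))$ of the last column for all small $\eta$, for any fixed $\varepsilon>0$.
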